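# Free Energies and Learning Coefficients of Semi-algebraic Losses from a Root-Existence Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of exponential weights over a continuum of predictors is controlled by a free energy $F=-\ln\int e^{-\beta f}$. For one parameter, Herbster approximated such integrals by sampling geometrically around critical points, which he located with a root-existence oracle. We consider any number of parameters, a uniform prior on the unit cube, and losses $f$ described by existential formulas over the reals. The integral may then be doubly exponentially small. Given an oracle for the existence of real roots of multivariate polynomials, we approximate $F$ within $\epsilon(1+F)$ in randomized time polynomial in the input size and $1/\epsilon$, for losses with values in $[0,1]\cup\{\infty\}$. The oracle is necessary. We also determine the complexity of the learning coefficient $\lambda$, or real log canonical threshold, which is the coefficient of $\ln\beta$ in $F$: deciding whether $\lambda\le q$ is $\exists\mathbb R$-complete. Hence $\lambda$ is computable exactly in polynomial space and singly exponential time, without resolution of singularities. So are the real and complex log canonical thresholds of rational polynomials at the origin. The proofs rest on a Hodge-theoretic estimate, which shows that critical values shear any existentially defined subset of the cube into a set containing a box of comparable volume.

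## 1 Introduction

We study the complexity of the quantity that controls the regret of exponential weights. Let predictors be indexed by $\alpha\in(0,1)^d$, with cumulative square loss $\mathcal L(\alpha)$, and let all predictions and outcomes lie in an interval of length $r$. With a uniform prior, the algorithm has total loss at most $-2r^2\ln\int\exp(-\mathcal L(\alpha)/2r^2)\,d\alpha$ [12]. If $\mathcal L=\mathcal L^*+2r^2\beta f$, its regret against the constant $\mathcal L^*$ is therefore at most $2r^2F(\beta)$, where

$$F(\beta)=-\ln\int_{(0,1)^d}e^{-\beta f(\alpha)}\,d\alpha \tag{1}$$

is the *free energy*. In Bayesian inference this is the negative log evidence. Its growth is governed by the *learning coefficient* [25],

$$\lambda=\lim_{t\downarrow0}\frac{\ln V(t)}{\ln t},\qquad V(t)=\mu\{\alpha:f(\alpha)<t\}, \tag{2}$$

where $\mu$ is Lebesgue measure. Indeed $e^{-1}V(1/\beta)\le e^{-F(\beta)}\le V(\beta^{-1}\ln^2\beta)+e^{-\ln^2\beta}$, so $F(\beta)=(\lambda+o(1))\ln\beta$ when $\lambda$ is finite.

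Herbster [10] met these quantities when mixing over the parameter of a kernel. His general bound for K-LMS-NET contains the term $\ln(1/\mu(\mathcal A))$, where $\mathcal A$ is a set of good parameters, and he estimated it separately for two kernel families. For $d=1$ he also gave a general method of integration: isolate the critical points with a root-existence oracle, then sample at geometrically spaced distances from them. We ask what a root-existence oracle can do when $d$ is part of the input.

A new difficulty appears. The quadratic constraints $0<\alpha_1<1/2$ and $0<\alpha_{j+1}<\alpha_j^2$ define a set of doubly exponentially small volume. A single sample from such a set may need exponentially many bits, so discretizing and then counting does not suffice.

We prove three results.

1. With the oracle, the free energy has a randomized polynomial-time approximation scheme (Theorem 1).
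2. Comparing the learning coefficient with a given rational number reduces deterministically to *one* root-existence question, and conversely (Theorem 2).
3. Up to a singly exponential factor, the volume of a set is the volume of the largest box in a sheared copy of it. The sheared copy has an existential description of polynomial size (Theorem 3).

The first two follow from the third. Their limits should be stated. The oracle solves an NP-hard problem, so the algorithms are not polynomial without it. Theorem 1 approximates the logarithm of an integral, and does not in general give the predictions, which are quotients of integrals. Theorem 2 does not give the $\ln\ln\beta$ term of $F$.

### 1.1 Related Work

That the limit (2) exists and is rational or infinite is known [16, 25]. Learning coefficients are usually found model by model, as in [2]. The standard general method is resolution of singularities, whose published complexity bound is not elementary in the dimension [4]. Preparation theorems [16] and the coordinate systems of [8] use triangular changes of variables, as we do. They project repeatedly, which in general makes degrees doubly exponential. Complex thresholds can also be obtained from $b$-functions [18] and jet schemes [17]. We know of no published singly exponential bound for computing the real or the complex threshold in general.

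Approximate counting with an NP oracle is due to Stockmeyer [22] and to Jerrum, Valiant and Vazirani [11]. It was applied to volumes in linear arithmetic, with additive error, in [7]. Koiran [13] gave additive approximations for definable sets. Additive errors say nothing about the very small sets considered here.

Lairez, Mezzarobba and Safey El Din [15] compute volumes to high precision by slicing at critical values and treating slice volumes as periods. We use both ideas; the first goes back at least to Canny's roadmaps [6]. Their bit complexity bound is for a fixed set. We need an estimate that is uniform in the set, and derive it from Simpson's basic estimate for variations of Hodge structure, in the explicit form of Sabbah and Schnell [20]. Our deterministic test points adapt the generic witnesses that Koiran used for the dimension problem [14].

### 1.2 Preliminaries

An *existential formula* has the form $\exists y\,\Phi$, where $\Phi$ is a Boolean combination of polynomial equations and inequalities with rational coefficients. Polynomials may be given by arithmetic circuits, since each gate can be made a quantified variable. In particular $2^{-2^n}$ has a description of size polynomial in $n$. Every existential formula can be rewritten in polynomial time as $\exists y:Q=0$, where $Q$ is a sum of squares of quadratics.

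A *root-existence oracle* decides existential sentences. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of one such sentence. It is contained in PSPACE [5].

A *loss* is a function $f:(0,1)^d\to[0,\infty]$ together with an existential formula for $\{(\alpha,t):f(\alpha)<t\}$. This covers piecewise polynomial and algebraic functions, hard constraints, and infima over auxiliary variables. We set $\lambda=\infty$ if $V(t)=0$ for some $t>0$.

Let $n\ge\max(d,2)$ be the input size. A set is *tame* if it is defined by a formula of size $n^{O(1)}$ with a bounded number of quantifier blocks. The symbol $N$ denotes a bound of the form $2^{n^{O(1)}}$, which may increase from one occurrence to the next. A tame set has a quantifier-free description by at most $N$ integer polynomials, each of degree and coefficient bit length at most $N$ [19; 3, Ch. 14]. A *fibre* $E_p$ of a set $E$ is obtained by fixing some coordinates at the values $p$. Bounds $L$ on bit lengths are always at least 2.

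**Lemma 1.** *Let $E$ be tame.*

1. *Every axis-parallel line meets $E$ in at most $N$ points and intervals.*
2. *If $E$ has measure zero, it lies in the zero set of a nonzero integer polynomial of degree and bit length at most $N$.*
3. *If $E_p\subseteq\mathbb R$ and $p$ is rational of bit length at most $L$, every nonzero boundary point of $E_p$ has modulus in $[2^{-NL},2^{NL}]$.*
4. *The fibres of $E$ form a class of VC dimension $n^{O(1)}$.*

*Proof.* Take the quantifier-free description. For the first three parts use, respectively, the number of roots on a line, the product of the nonzero polynomials, and Cauchy's root bound. The last part is the sign-pattern count of [9]. □

**Lemma 2.** *Let $E_p\subseteq[0,1]^d$ be a fibre of a tame set.*

1. *If $E_p$ contains no closed axis-parallel cube of side $\kappa$, then $\mu(E_p)\le N\kappa$.*
2. *The fraction of the grid $\{1/K,\dots,1\}^d$ in $E_p$ is within $N/K$ of $\mu(E_p)$.*
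3. *If $p$ is rational of bit length at most $L$, then $\mu(E_p)$ is zero or at least $2^{-NL}$.*

*Proof.* The sets $E^j=\{x:x+[0,\kappa]^j\times\{0\}^{d-j}\subseteq E_p\}$ are fibres of tame sets. On each line in direction $j$, passing from $E^{j-1}$ to $E^j$ removes length at most $N\kappa$. This proves part 1. For part 2, replace the grid by the interval one coordinate at a time and use Lemma 1(1). For part 3, apply Lemma 1(3) to the side lengths of the cubes inside $E_p$. □

## 2 The Free Energy and the Learning Coefficient

**Theorem 1.** *There is a randomized algorithm with a root-existence oracle that has the following property. It receives a loss $f$ of size $n$ with values in $[0,1]\cup\{\infty\}$, an integer $\beta\ge1$, and $\epsilon\in(0,1)$. It runs in time polynomial in $n$, $\log\beta$ and $1/\epsilon$. With probability at least $3/4$ it either reports correctly that $F(\beta)=\infty$, or returns $\hat F$ with*

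$$|\hat F-F(\beta)|\le\epsilon\,(1+F(\beta)). \tag{3}$$

*Conversely, achieving (3) is $\exists\mathbb R$-hard, even for $\epsilon=1/2$ and finite $F$.*

**Theorem 2.** *For every loss of size $n$, the learning coefficient is infinite or a rational number of bit length $n^{O(1)}$. Given a loss and a rational $q\ge0$, deciding whether $\lambda\le q$ is $\exists\mathbb R$-complete. Hardness holds even for explicit sums of squares of cubics with a known zero in $[0,1]^d$.*

*Consequently $\lambda$ can be computed exactly in deterministic polynomial time with a root-existence oracle. Without the oracle, it can be computed in polynomial space and time $2^{n^{O(1)}}$.*

### 2.1 Applications to Specific Losses

**Kernels with Many Parameters.** Suppose the Gram matrix $K_\alpha$ of $\ell$ patterns is computed from $\alpha$ by a circuit, and the outcome vector $\mathbf y$ is rational. One example is the Gaussian kernel with a separate width in each coordinate, written as $\prod_j\alpha_j^{(x_j-x'_j)^2}$ on integer patterns. Consider the parameters that admit a predictor of loss at most $\hat L$ and norm at most $\hat H$, both rational. By the representer theorem they form the set

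$$\mathcal A=\{\alpha:\exists c\in\mathbb R^\ell\quad |K_\alpha c-\mathbf y|^2\le\hat L,\quad c^\top K_\alpha c\le\hat H^2\}.$$

Take $f=0$ on $\mathcal A$ and $f=\infty$ elsewhere. Theorem 1 then approximates the regret term $\ln(1/\mu(\mathcal A))$ of [10] for any number of parameters.

The hard instances of Theorem 2 arise from kernel LMS. Let $f=\sum_{i=1}^mP_i^2$, scaled so that $|P_i|\le1$. Group the patterns in pairs of $m$ types. Let the kernel be 1 on the diagonal, $P_i(\alpha)$ within a pair of type $i$, and 0 otherwise. On a fresh pair with outcomes 1 and 0, LMS with unit learning rate loses $1+P_i(\alpha)^2$. After $T$ pairs of each type its loss is $Tm+Tf(\alpha)$.

**Neural Networks.** Consider a network with polynomial or ReLU activations and weights in a rational box. Let $f$ be its squared error against a teacher with rational weights, on finitely many rational inputs. This is a loss of size polynomial in that of the network and the inputs. Theorem 2 therefore applies at every depth and width.

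**Log Canonical Thresholds.** For $f$ defined near $0\in\mathbb R^d$, let $\lambda(r)$ be the exponent (2) on the cube $(-r,r)^d$. Its limit as $r\downarrow0$ is the supremum of those $c$ for which $f^{-c}$ is integrable near 0. For a polynomial $g$, taking $f=|g|$ on $\mathbb R^d$ gives the real log canonical threshold. Taking $f=|g|^2$ on $\mathbb C^d=\mathbb R^{2d}$ gives the complex one.

**Corollary 1.** *Let $g$ be a nonzero polynomial over $\mathbb Q$, given by a circuit. Deciding whether its real, or its complex, log canonical threshold at the origin is at most a given rational is in $\exists\mathbb R$. Both thresholds can be computed in polynomial space.*

## 3 Computing with a Root-Existence Oracle

The method has three parts. We first measure each coordinate from a critical value of the slice determined by the earlier coordinates. This straightens the set until it contains a large box. We then certify the box at polynomially many test points. Finally we read the learning coefficient from a single, very small level $t$. No sample is ever written in binary: all of them are quantified variables.

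### 3.1 Shearing at Critical Values

Consider a family with parameter vector $p$, in the normal form

$$A_p=\{\alpha\in(0,1)^d:\exists y\in\mathbb R^m\ \ Q(p,\alpha,y)=0\},$$

where $Q\ge0$ has degree at most four. We attach one hypersurface to this family. Introduce parameters $R,e,T$ and put $\tilde Q=Q+e|y|^2$. Let $U$ be the set of $z=(\alpha,y,h)\in\mathbb R^{d'}$, with $d'=d+m+1$, such that

$$\begin{gathered}0<\alpha_j<1,\qquad |y|^2<9R^2,\qquad Q<3eR^2,\qquad|\nabla_y\tilde Q|^2<e^2R^2,\\ 0<h,\qquad h^2<(\det\nabla_y^2\tilde Q)^2,\qquad -T<z_l<T.\end{gathered} \tag{4}$$

Write these conditions as $P_1>0,\dots,P_s>0$. With further variables $w_1,\dots,w_s\in\mathbb R^2$ and parameters $\eta,\sigma,c$, define

$$G(z,w)=c+\eta^{-2}\sum_{i=1}^s\big(P_i(z)-w_{i1}^2-w_{i2}^2\big)^2+\sigma\Big(\sum_lz_l^M+\sum_{i,l}w_{il}^M\Big). \tag{5}$$

Here $M=n^{O(1)}$ is even and exceeds the degree of the middle term in $(z,w)$. Let $\theta=(p,R,e,T,1/\eta,\sigma,c)$. The polynomial $G$ and its partial derivatives have circuits of polynomial size in $(\theta,z,w)$.

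**Definition 1.** *For $1\le j\le d$, write $G(\alpha_{<j},\zeta,u)$, where $\zeta$ replaces $\alpha_j$ and $u$ collects all later variables. Let*

$$C_j(\alpha_{<j})=\{0\}\cup\{\operatorname{Re}\zeta:\ \zeta,u\text{ complex},\ G=0,\ \nabla_uG=0,\ \partial_\zeta G\ne0\}.$$

*The* sheared set *is*

$$A^\flat_\theta=\{(\alpha_1-a_1,\dots,\alpha_d-a_d):\alpha\in A_p,\ a_j\in C_j(\alpha_{<j})\}.$$

The sheared set has an existential formula of polynomial size, with $\theta$ free. Each coordinate needs only one critical point of a slice of the original hypersurface. No projection is iterated.

**Theorem 3.** *For every real $\theta$ extending $p$,*

$$\mu(A^\flat_\theta)\le N\mu(A_p). \tag{6}$$

*If $p$ is rational of bit length at most $L$ and $\mu(A_p)>0$, then for some $\theta$ extending $p$ the set $A^\flat_\theta$ contains a closed axis-parallel box of volume at least*

$$\mu(A_p)\,L^{-n^{O(1)}}. \tag{7}$$

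*Proof (of (6)).* The numbers $\zeta$ in Definition 1 are critical values of a regular function on a smooth complex variety. There are finitely many, by the algebraic form of Sard's theorem. Hence $|C_j|\le N$ by Lemma 1(1).

Let $a_{j,i}(\alpha_{<j})$ be the $i$th smallest element of $C_j$, or 0 if there is none. For each index vector $(i_1,\dots,i_d)$, the *shear*

$$\alpha\mapsto\big(\alpha_j-a_{j,i_j}(\alpha_{<j})\big)_{j\le d}$$

is a semi-algebraic bijection of $\mathbb R^d$. It preserves measure, by Fubini's theorem. The set $A^\flat_\theta$ is the union of the images of $A_p$ under at most $N^d$ shears. □

The lower bound (7) is the main step. It is proved in Appendix A.

### 3.2 Test Points

Containing a box is a universal statement, and we must replace it by an existential one. For $\phi=(\theta,b,\delta)$ with all $\delta_j>0$, put

$$\Xi_\phi=\{\xi\in[0,1]^d:(b_j+\delta_j\xi_j)_{j\le d}\in A^\flat_\theta\}.$$

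A finite tuple of points of $[0,1]^d$ is a *$\kappa$-test* if every $\Xi_\phi$ containing all of them has measure at least $\kappa$. Given a $\kappa$-test, let $W(p)$ be the supremum of $\prod_j\delta_j$ over those $\phi$ extending $p$ for which $\Xi_\phi$ contains the test. Set $W(p)=0$ if there are none. Theorem 3 gives

$$\mu(A_p)\,L^{-n^{O(1)}}\le W(p)\le\kappa^{-1}N\mu(A_p). \tag{8}$$

The upper bound holds for all real $p$, and the lower bound for rational $p$ of bit length at most $L$. For $x\ge0$, the statement $W(p)>x$ is existential.

**Lemma 3.** *(1) Polynomially many uniformly random points from a grid of polynomial bit length form a $1/2$-test with probability at least $0.99$.*

*(2) In deterministic polynomial time one can construct circuits for a tuple that is a $\kappa$-test for some $\kappa>0$.*

*Proof.* Let $D=n^{O(1)}$ be a positive integer bounding the VC dimension of the sets $\Xi_\phi$. For part 1, Lemma 2(2) makes all grid frequencies accurate to $1/4$. Uniform convergence [23] makes all sample frequencies accurate to a further $1/4$.

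For part 2 use tuples of $4D$ points. Call a tuple *bad* if, for every $\kappa>0$, it lies in some $\Xi_\phi$ that contains no cube of side $\kappa$. A tuple that is not bad is a test. The set $\mathcal B$ of bad tuples is tame, and we claim that it has measure zero.

Draw $K$ uniform points from $[0,1]^d$. By uniform convergence, with probability at least $1-1/K$, every $\Xi_\phi$ of measure at most $1/K$ contains $O(\sqrt{DK\ln K})$ of them. By Sauer's lemma these sets have at most $(K+1)^D$ traces on the sample. Every bad tuple lies in such a set, by Lemma 2(1). As $K\to\infty$, the sample thus contains at most $K^{3D+o(1)}$ bad tuples, out of $(1-o(1))K^{4D}$ tuples of distinct points. Taking expectations gives $\mu(\mathcal B)=0$.

By Lemma 1(2), $\mathcal B$ lies in the zero set of a nonzero integer polynomial of degree and bit length at most $N$. Take a power of two $S>N+2$, and substitute $x,x^S,x^{S^2},\dots$ for the $4Dd$ variables. The resulting univariate polynomial has the same coefficients. By Cauchy's bound it does not vanish at $x=2^{-S}$. The corresponding tuple is not bad, and it is obtained by polynomially many squarings. □

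### 3.3 Approximating the Free Energy

*Proof (of Theorem 1, algorithm).* We may assume $1/\epsilon$ is an integer. First consider $F_A=\ln(1/\mu(A))$ for a single existentially defined set $A$.

Draw a $1/2$-test. By (8), one query decides whether $\mu(A)=0$. If not, $\mu(A)\ge2^{-N}$ by Lemma 2(3). Bisection over the integer $i$ in the query $W>2^{-i}$ takes polynomially many queries, each of polynomial size. By (8), it gives an estimate of $F_A$ with additive error at most $E=n^{O(1)}$.

If this estimate is at least $2E/\epsilon$, then $F_A\ge E/\epsilon$, and we return the estimate. Otherwise $\mu(A)\ge e^{-3E/\epsilon}$. By Lemma 2(2), a grid of bit length polynomial in $n$ and $1/\epsilon$ then represents $\mu(A)$ with relative error $\epsilon/4$. We count its points in $A$ to the same relative error by hashing [22, 11]. That algorithm only asks whether some grid point of $A$ satisfies given Boolean constraints, which is an existential sentence.

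In both cases the error is at most $\epsilon(1+F_A)$. Repetition and taking medians reduce the failure probability as required.

For a general loss, let $a_j=(1+\epsilon)^j-1$, and let $J$ be least with $a_J>\beta$. Put $V_j=V(a_j/\beta)$, $\pi_j=e^{-a_j}-e^{-a_{j+1}}$ for $1\le j<J$, and $\pi_J=e^{-a_J}$. Then

$$\tilde Z=\sum_{j=1}^J\pi_jV_j=\int e^{-g},$$

where $g$ is $\beta f$ rounded strictly upward to the next $a_j$. Since $\beta f\le g\le\beta f+\epsilon(1+\beta f)$, Jensen's inequality gives $e^{-\epsilon}Z^{1+\epsilon}\le\tilde Z\le Z$ for $Z=e^{-F(\beta)}$.

The first part supplies estimates $\hat V_j$ between $e^{-\epsilon}V_j^{1+\epsilon}$ and $e^{\epsilon}V_j^{1-\epsilon}$. As $\sum\pi_j\le1$, Jensen's inequality puts $\sum\pi_j\hat V_j$ between $e^{-\epsilon}\tilde Z^{1+\epsilon}$ and $e^\epsilon\tilde Z^{1-\epsilon}$. We evaluate its negative logarithm in floating point. The error is $O(\epsilon)(1+F)$, and rescaling $\epsilon$ completes the proof. □

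### 3.4 Computing the Learning Coefficient

*Proof (of Theorem 2, upper bounds).* Take $p=t$ and $A_t=\{f<t\}$, and define $W$ with the deterministic test. The constant $\kappa$ does not depend on $t$. So (8), at $t=2^{-L}$, shows that $V$ and $W$ differ by a factor at most polynomial in $L$, for a fixed loss.

The graph of $W$ is tame. So are its finite set of discontinuities and the set where it vanishes. By Lemma 1(3), on some interval $(0,2^{-N})$ the function $W$ is continuous, and either identically zero or everywhere positive. In the first case $\lambda=\infty$.

In the second case, Lemma 1(2) gives a nontrivial relation $\sum c_{ij}t^iW(t)^j=0$, with integer coefficients and with degree and bit length at most $N$. Its two largest terms differ in modulus by a factor at most $(N+1)^2$. Hence, for some $(i,j)\ne(i',j')$ depending on $t$,

$$|(i-i')\log_2t+(j-j')\log_2W(t)|\le3N.$$

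If $t<2^{-3N}$, then $j\ne j'$. Let $\mathcal Q$ be the set of fractions whose numerator and denominator have modulus at most $N$. We obtain

$$\Big|\frac{\log W(t)}{\log t}-q_t\Big|\le\frac{3N}{\log_2(1/t)}\quad\text{for some }q_t\in\mathcal Q. \tag{9}$$

Distinct elements of $\mathcal Q$ differ by at least $N^{-2}$. By continuity, $q_t$ is constant for $t<2^{-7N^3}$. By (8) and the monotonicity of $V$, this constant is the limit (2). This proves the bound on the bit length of $\lambda$.

Now let $q=a/b$. Either $\lambda\le q$ or $\lambda\ge q+1/(bN)$. Write $q+1/(2bN)=a'/b'$. Put $x=2^{-S}$, where $S$ is the least power of two exceeding $7bN^3$. By (9),

$$\lambda\le q\iff W(x^{b'})>x^{a'}.$$

This also holds when $\lambda=\infty$. The right side is an existential sentence that can be written in polynomial time. Finally, bisection on $q$ followed by a continued fraction expansion recovers $\lambda$. □

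*Proof (of Corollary 1).* Use the parameters $p=(r,t)$ and the loss $\alpha\mapsto f(r(2\alpha-\mathbf 1))$. The degree bounds above do not depend on the value of $r$. So for every rational $r>0$, either $\lambda(r)=\infty$ and $W(r,t)=0$ for small $t$, or $\lambda(r)\in\mathcal Q$ and $W(r,t)=\Theta(t^{\lambda(r)})$.

For each $q\in\mathcal Q$, the set of $r$ with $\liminf_{t\downarrow0}W(r,t)/t^q>0$ is tame. Its positive rational members are exactly those with $\lambda(r)\le q$. By Lemma 1(3), $\lambda(r)$ is constant for rational $r\in(0,2^{-N})$. Since $\lambda(r)$ is monotone, this constant is its limit. Apply Theorem 2 with $r=2^{-2N}$. □

### 3.5 Necessity of the Oracle

*Proof (of hardness in Theorems 1 and 2).* Deciding whether quadratics $q_i$ have a common zero in $[0,1]^d$ is $\exists\mathbb R$-complete, by an affine rescaling of the problem ETR-INV of [1]. Let $g=\sum q_i^2$.

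For Theorem 2, take $f(\alpha,\alpha')=|\alpha'|^2g(\alpha)$ with $\alpha'\in(0,1)^{2d}$. This is a sum of squares of cubics, and it vanishes at $\alpha'=0$. If $g$ has no zero in $[0,1]^d$, then $V(t)=\Theta(t^d)$ and $\lambda=d$. If $g(\alpha_0)=0$, then $f=O(|\alpha-\alpha_0|^2)$ and $\lambda\le d/2$.

For Theorem 1, Lemma 1(3) shows that the minimum of $g$ is zero or exceeds $2^{-N}$. Thus $\{g<2^{-N}\}$ is empty if there is no zero. Otherwise it has measure at least $2^{-N'}$, for some $N'=2^{n^{O(1)}}$, by Lemma 2(3). Let the loss be zero on the union of this set with $\{\alpha_1<2^{-20N'}\}$, and infinite elsewhere. Then $F\le N'\ln2$ if there is a zero, and $F=20N'\ln2$ if there is none. An estimate satisfying (3) with $\epsilon=1/2$ separates the two cases. □

## A Additional Proofs

It remains to prove (7). We will show that the marginals of a negative power of $G$ cannot concentrate far from the critical values. For this we need to bound their analytic continuations.

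We use three published facts about a smooth hypersurface $X\subset\mathbb P^\nu(\mathbb C)$ of degree $M$, with $\nu$ odd. Projective space carries the quotient metric of the unit sphere, in which $X$ has volume $M\pi^{\nu-1}/(\nu-1)!$.

- **(H1)** The residue map identifies $H^\nu(\mathbb P^\nu\setminus X)$ with the primitive part of $H^{\nu-1}(X)$, whose dimension is at most $M^{\nu+1}$. Up to the factor $2\pi i$, the residue is integration along the circles of the boundary of a tube around $X$ [24, II, Ch. 6].
- **(H2)** The Hodge norm of a primitive class is the least $L^2$ norm of a closed form representing it. In a smooth family, the primitive classes form a polarized variation of Hodge structure [24, I].
- **(H3)** For a polarized variation of rank $\varrho$ on the punctured unit disc, the Higgs field at $\zeta$ has norm at most $\frac12\binom{\varrho+1}{3}^{1/2}/(|\zeta|\ln(1/|\zeta|))$ [20, §16].

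For a variation on the whole disc, apply (H3) after a disc automorphism that sends $3/4$ to the puncture. The Higgs field is then $O(\varrho^{3/2})$ on $|\zeta|\le1/2$. The flat connection differs from the metric connection by the Higgs field and its adjoint. So on that half disc the Hodge norm of a flat section varies by a factor at most $\exp O(\varrho^{3/2})$.

**Lemma 4.** *Let $H_\zeta$ be a form of even degree $M\ge4$ in $\nu+1\ge4$ variables, whose coefficients are real polynomials in $\zeta$. Let $B\ge2$, and assume:*

- *the hypersurface $X_\zeta=\{H_\zeta=0\}$ is smooth for $|\zeta|<1$;*
- *$H_0\ge1/B$ on the real unit sphere;*
- *for $|\zeta|\le1/2$, the moduli of the coefficients sum to at most $B$, and $|\nabla H_\zeta|\ge1/B$ on the complex unit sphere.*

*Let $k>\nu$ be an integer. Put $k'=k$ if $\nu$ is odd, and $k'=k-1/M$ otherwise. Then*

$$I(\zeta)=\int_{\mathbb R^\nu}H_\zeta(1,u)^{-k'}\,du,$$

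*defined for real $\zeta$ near zero, extends holomorphically to $|\zeta|<1$. For $|\zeta|\le1/2$ it satisfies $\ln|I(\zeta)|\le(kM^\nu\ln B)^{O(1)}$.*

*Proof.* Call a quantity *controlled* if its logarithm satisfies the stated bound. For $g>0$,

$$\int_{\mathbb R}(g+x^M)^{-k}dx=g^{-k+1/M}\int_{\mathbb R}(1+x^M)^{-k}dx,$$

and the last integral is at least $2^{-k}$. If $\nu$ is even, we may therefore add $x^M$ to $H_\zeta$, for a new variable $x$, and replace $B$ by $2^MB$. So assume $\nu$ is odd.

Then $\Gamma=\mathbb P^\nu(\mathbb R)$ is an orientable cycle, and $I(\zeta)=\int_\Gamma\omega_\zeta$ with

$$\omega_\zeta=\frac{x_0^{kM-\nu-1}}{H_\zeta^k}\sum_l(-1)^lx_l\,dx_0\cdots\widehat{dx_l}\cdots dx_\nu .$$

By Ehresmann's theorem, the pairs $(\mathbb P^\nu,X_\zeta)$ form a trivial smooth family over the disc. Transporting $\Gamma$ gives the holomorphic extension. By (H1), $I(\zeta)=\ell(\operatorname{Res}\omega_\zeta)$ for a flat linear functional $\ell$ on primitive cohomology. By the consequence of (H3), it suffices to control the Hodge norm of $\operatorname{Res}\omega_\zeta$ at $\zeta$, and the dual norm of $\ell$ at 0.

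*The residue.* Write $H=H_\zeta$. A point of the unit normal bundle of $X_\zeta$ is represented by a unit vector $x$ with $H(x)=0$ and a unit multiple $v$ of $\overline{\nabla H(x)}$. Map it to $[x+\delta v]$. For $0<\delta\le\delta_0=1/(10M^2B^2)$, Taylor's formula gives

$$|H(x+\delta v)|\ge\delta/B-\tfrac32\delta^2M^2B\ge\delta/(2B).$$

So the map for $\delta_0$ is homotopic, in the complement of $X_\zeta$, to the boundary of a thin tube. We may use it to compute the residue.

The derivative of $\overline{\nabla H}/|\nabla H|$ is $O(M^2B^2)$, so this map has controlled derivative. On its image $\omega_\zeta$ has norm at most $2^{O(kM)}(2B/\delta_0)^k$. Integrating the pullback along the circles gives a closed representative of the residue with controlled supremum norm. By (H2), the Hodge norm is controlled.

*The functional.* Put $\rho=1/(2MB^2)$. If $g$ is unitary and $\|g-1\|<\rho$, then $g\Gamma$ avoids $X_0$ and is homotopic to $\Gamma$ in its complement. Choose a smooth probability density $\chi$ on the unitary group, with respect to normalized Haar measure, compactly supported on such $g$. A covering argument allows $\sup\chi\le(O(1)/\rho)^{2(\nu+1)^2}$.

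Average the currents of integration over $g\Gamma$ against $\chi$. The action is transitive, so the result is a smooth closed $\nu$-form $\tau$, supported away from $X_0$. For any test form $\varphi$, invariance of Haar measure gives

$$\Big|\int\varphi\wedge\tau\Big|\le\sup\chi\cdot\frac{\operatorname{vol}\Gamma}{\operatorname{vol}\mathbb P^\nu}\int|\varphi| .$$

Thus $\sup|\tau|$ is controlled.

Next write each unitary $g$ as $e^Y$, using the principal logarithm, so that $\|Y\|\le\pi$. Cartan's formula gives

$$g^*\tau-\tau=d\int_0^1(e^{tY})^*\iota_Y\tau\,dt .$$

The Haar average of $g^*\tau$ is an invariant form of odd degree. It vanishes, because the stabilizer of each point contains an element acting as $-1$ on the tangent space. Averaging therefore gives $\tau=d\psi$, with $\psi$ smooth and $\sup|\psi|\le\pi\sup|\tau|$.

The form $\psi$ is closed near $X_0$. For every closed $\nu$-form $\omega$ on the complement of $X_0$, Stokes' theorem outside a thin tube gives

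$$\int_\Gamma\omega=\pm\int\omega\wedge\tau=\pm2\pi i\int_{X_0}\operatorname{Res}\omega\wedge\psi .$$

By (H2) and the Cauchy–Schwarz inequality, the dual norm of $\ell$ at 0 is at most $2\pi\|\psi\|_{L^2(X_0)}$. This is controlled. □

**Lemma 5.** *Let $P$ be a nonzero integer polynomial of degree at most $D$ in $a$ variables. Let $T\ge1$ and $0<u<1$. Then $|P|\ge u^D$ on $[-T,T]^a$, outside a set of measure at most $2Du(2T)^{a-1}$.*

*Proof.* A univariate polynomial of degree $j$ with leading coefficient $b$ has modulus at least $|b|u^j$, except within distance $u$ of a root. Apply this to the last variable, and use induction on its leading coefficient. □

*Proof (of (7)).* Write $A=A_p$. Let $\Lambda$ denote a bound of the form $NL^{O(1)}$, which may increase from one occurrence to the next. By Lemma 2(3), $\mu(A)\ge2^{-\Lambda}$. We choose $R,e,T,\eta,\sigma,c$ in that order. Each will be a positive rational of bit length at most $\Lambda$.

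**Step 1: the fibres of $U$ have comparable volumes.** Let $A'$ consist of the $\alpha\in A$ that have a witness $y$ with $|y|\le R$. Let $A''$ consist of the $\alpha\in(0,1)^d$ for which $Q<3eR^2$ at some $|y|\le3R$. Then $\mu(A\setminus A')\to0$ as $R\to\infty$. For fixed $R$, compactness gives $\mu(A''\setminus A)\to0$ as $e\downarrow0$.

Fix a power of two $\kappa$ with $2^{-\Lambda}\le\kappa\le\mu(A)/(2N)$. The values of $R$ for which $A\setminus A'$ contains no cube of side $\kappa$ form a half-line. By Lemma 1(3), it contains an integer $1\le R\le2^\Lambda$. In the same way, choose a power of two $e\in[2^{-\Lambda},1]$ such that $A''\setminus A$ contains no such cube. Lemma 2(1) gives

$$\mu(A')\ge\mu(A)/2,\qquad\mu(A'')\le2\mu(A).$$

Choose $T\ge1$ large enough that the last conditions in (4) follow from the others.

Let $\gamma\ge2^{-\Lambda}$ be the volume of the ball $\{|v|<eR\}$ in $\mathbb R^m$. Integrate out $h$ and apply the area formula. The fibre $U_\alpha$ then has volume $\int_{|v|<eR}n_\alpha(v)\,dv$. Here $n_\alpha(v)$ counts the nondegenerate solutions $y$ of $\nabla_y\tilde Q=v$ with $|y|<3R$ and $Q<3eR^2$. By Bézout's inequality $n_\alpha\le3^m$, and $n_\alpha=0$ outside $A''$.

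If $\alpha\in A'$, compare a minimizer $y$ of $\tilde Q-v\cdot y$ with the witness. This gives

$$Q+e|y|^2-eR|y|\le2eR^2,$$

so $|y|\le2R$ and $Q\le\frac94eR^2$. By Sard's theorem, $n_\alpha(v)\ge1$ for almost every $v$. Thus

$$\mu(U_\alpha)\ge\gamma\quad(\alpha\in A'),\qquad\mu(U)\le2\cdot3^m\gamma\mu(A). \tag{10}$$

In particular $U$ is nonempty, and no $P_i$ is the zero polynomial.

**Step 2: a power of $G$ models $U$.** We will take $c\in[1,2]$, so that $G\ge1$ on real points. Let $k=2(s+d'+1)$ and $k_0=k$. After $\alpha_{\le j}$ is fixed, $\nu_j=d'+2s-j$ variables remain. For $1\le j\le d$, put $k_j=k+j$ if $\nu_j$ is odd, and $k_j=k+j-1/M$ otherwise. Define

$$v_j(\alpha_{\le j})=\int_{\mathbb R^{\nu_j}}G(\alpha_{\le j},u)^{-k_j}\,du .$$

Since $G\ge1$ and the exponents increase,

$$\int_{\mathbb R}v_j(\alpha_{<j},t)\,dt\le v_{j-1}(\alpha_{<j}). \tag{11}$$

To bound $v_0$, let $P^-(z)=\max(0,-P_1(z),\dots,-P_s(z))$, and substitute $u_i=(P_i-|w_i|^2)/\eta$. This gives

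$$\int G^{-k}dw\le(\pi\eta)^s\int_{u_i<P_i/\eta}(1+|u|^2)^{-k}du\le\pi^{2s}\eta^s\big(1+(P^-/\eta)^2\big)^{-k/2}.$$

The last step uses $|u|\ge P^-/\eta$ and $(1+|u|^2)^{k/2}\ge\prod_i(1+u_i^2)$.

Let $\eta<1$, and let $E$ be the set of $z\in[-2T,2T]^{d'}$ where some $|P_i|\le\sqrt\eta$. The region $P^-\le\sqrt\eta$ lies in $U\cup E$. Elsewhere $1+(P^-/\eta)^2$ is at least $1/\eta$, and also at least $1+(|z_l|-T)_+^2$ for each $l$. As $k/2\ge d'+1$,

$$v_0\le\pi^{2s}\eta^s\big[\mu(U)+\mu(E)+\eta(2T+\pi)^{d'}\big].$$

Clear the denominators of the $P_i$ and apply Lemma 5. We can then choose $\eta\ge2^{-\Lambda}$ so that the last two terms sum to at most $\gamma\mu(A)/16$.

By (10) and Markov's inequality, the fibre of $U\setminus E$ has volume at least $\gamma/2$ over a set $A_1\subseteq A'$ of measure at least $\frac38\mu(A)$. For $z\in U\setminus E$, the points $w$ with $P_i-\eta<|w_i|^2<P_i$ for all $i$ have measure $(\pi\eta)^s$. All coordinates there are bounded by $2^\Lambda$. Choose $\sigma\in[2^{-\Lambda},1]$ so that the last term of (5) is at most 1 at these points. Then $G\le s+3$ there, and $v_d\ge\frac\gamma2(\pi\eta)^s(s+3)^{-k-d}$ on $A_1$. The factors $\gamma$ and $\eta^s$ cancel, leaving

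$$v_0/v_d(\alpha)\le N\mu(A)\qquad(\alpha\in A_1). \tag{12}$$

**Step 3: most slices are smooth.** For $0\le j\le d$, homogenize $G(\alpha_{\le j},\cdot)$ to degree $M$. Let $\Delta_j(\alpha_{\le j})$ be the resultant of its partial derivatives. The resultant is an integer polynomial in the coefficients, with degree and bit length $M^{O(\nu_j)}$ [21]. So $\Delta_j$ has degree at most $N$, and rational coefficients of bit length at most $\Lambda$ over a common denominator.

The top-degree part of the slice is $\sigma\sum u_l^M$, so there are no singular points at infinity. Hence $\Delta_j$ vanishes exactly when the complex affine slice is singular.

The slice of $G-c$ at $\alpha_{\le j}=0$ has at most $(M-1)^{\nu_j}$ critical points, by Bézout's theorem. We can therefore choose $c\in[1,2]$ of polynomial bit length with $\Delta_j(0)\ne0$ for every $j$. By Lemma 5, there is a set $A_2\subseteq A_1$ of measure at least $\mu(A)/4$ on which

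$$|\Delta_j(\alpha_{\le j})|\ge2^{-\Lambda}\qquad(0\le j\le d). \tag{13}$$

Fix $\alpha\in A_2$. For $j\ge1$, let $r_j$ be the distance from $\alpha_j$ to the complex zeros of $\Delta_j(\alpha_{<j},\cdot)$, capped at 1. This polynomial has Lipschitz constant at most $2^\Lambda$ on $|\zeta|\le2$. So (13) gives $r_j\ge2^{-\Lambda}$.

At each zero $\zeta$ there is a $u$ with $G=0$ and $\nabla_uG=0$. There $\partial_\zeta G\ne0$, because $\Delta_{j-1}(\alpha_{<j})\ne0$. Thus $\operatorname{Re}\zeta\in C_j(\alpha_{<j})$. Since also $0\in C_j$,

$$|\alpha_j-a_j|\le r_j\quad\text{for some }a_j\in C_j(\alpha_{<j}). \tag{14}$$

**Step 4: mass concentrates only near critical values.** Let $H_\zeta$ be the homogenization of $G(\alpha_{<j},\alpha_j+r_j\zeta,\cdot)$. We verify the hypotheses of Lemma 4 with $B=2^\Lambda$.

Smoothness for $|\zeta|<1$ follows from the definition of $r_j$, and the coefficient bound is immediate. On real unit vectors, $H_0\ge\sigma\sum x_l^M\ge2^{-\Lambda}$.

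For $|\zeta|\le1/2$, each linear factor of $\Delta_j(\alpha_{<j},\cdot)$ keeps at least half its modulus at $\alpha_j$. So the resultant for $H_\zeta$ has modulus at least $2^{-\Lambda}$. Given a complex unit vector $x$, subtract $\partial_lH_\zeta(x)\langle\cdot,x\rangle^{M-1}$ from each form $\partial_lH_\zeta$. The new forms vanish at $x$, so their resultant is zero. The resultant is $2^\Lambda$-Lipschitz on this range of coefficients, whence $|\nabla H_\zeta(x)|\ge2^{-\Lambda}$.

The function $v_j(\alpha_{<j},\cdot)$ is real analytic, since the forms are positive on the real sphere for all real $\zeta$. By Lemma 4 it extends to the disc of radius $r_j$ about $\alpha_j$, and is at most $2^\Lambda$ in modulus on the half disc. Its Taylor polynomial $P$ of degree $K$ therefore has error at most $2^{\Lambda-K}$ on the interval $J=[\alpha_j-r_j/4,\alpha_j+r_j/4]$.

Markov's derivative inequality shows that $|P|$ is at least half its maximum over $J$ on a fraction $1/(4K^2)$ of $J$. So this maximum is at most $8K^2$ times the mean of $|P|$. With (11),

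$$v_j(\alpha_{\le j})\le8K^2\Big(\frac{2}{r_j}\,v_{j-1}(\alpha_{<j})+2^{\Lambda-K}\Big).$$

Integrating over the unit cube alone shows $v_j(\alpha_{\le j})\ge2^{-\Lambda}$. A choice $K=NL^{O(1)}$ thus makes the error term at most half the left side. Then $r_j\le32K^2v_{j-1}/v_j$. Multiplying over $j$ and using (12), we obtain

$$\prod_{j=1}^dr_j\le\Lambda^{d}\mu(A)\qquad(\alpha\in A_2). \tag{15}$$

**Step 5: the box.** To each $\alpha\in A_2$ assign the powers of two $\rho_j\in[r_j,2r_j)$, and the first shear that realizes (14). There are at most $\Lambda^d$ possible assignments. So one of them is shared by a set of measure at least $\mu(A)\Lambda^{-O(d)}$.

Its shear preserves measure and carries this set into $A^\flat_\theta\cap\prod_j[-\rho_j,\rho_j]$. This box therefore has volume at least $\mu(A)\Lambda^{-O(d)}$. By (15), its volume is also at most $\Lambda^{O(d)}\mu(A)$. Hence $A^\flat_\theta$ fills a fraction at least $\Lambda^{-O(d)}$ of it.

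Rescale the box to the unit cube. The image of its intersection with $A^\flat_\theta$ is a fibre of a tame set. By Lemma 2(1), it contains a cube of side at least $\Lambda^{-O(d)}$. Scaling back gives a box inside $A^\flat_\theta$ of volume at least

$$\mu(A)\Lambda^{-O(d^2)}\ge\mu(A)L^{-n^{O(1)}}.$$

This proves (7). □
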